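# Testing Determinantal Point Processes on a Fixed Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Determinantal point processes (DPPs) are distributions over the $N=2^n$ subsets of an $n$-element set. Gatmiry, Aliakbarpour and Jegelka proved that $O(\log^2(N)\log(N/\epsilon)\sqrt N/\epsilon^2)$ samples suffice to tell a DPP from a distribution that is $\epsilon$-far from every DPP. We give an elementary proof of this theorem that uses one rounding argument and one variance computation. It assumes nothing about the kernel and invokes no result on testing or learning. We also shorten the proof of their $\Omega(\sqrt N/\epsilon^2)$ lower bound. A separate argument removes the logarithmic factors from the upper bound.

## 1 Introduction

Determinantal point processes describe random sets whose elements repel each other, and they are widely used in machine learning to select diverse subsets [10]. A DPP on $n$ items assigns probabilities to $N=2^n$ sets, but it is specified by a single $n\times n$ matrix, its kernel.

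Gatmiry, Aliakbarpour and Jegelka [7] asked how much data it takes to check this model, and showed that the answer is $\sqrt N/\epsilon^2$ up to logarithmic factors. Their tester compares the unknown distribution with a list of candidate DPPs. Most of their proof serves to put on this list a candidate that has small *relative* error on every set. They estimate the kernel entries up to sign, bound the smallest singular values of a family of matrices, and apply a perturbation theorem for determinants. These steps require the spectrum of the kernel to stay away from $0$ and $1$, so a coupling argument is needed for general DPPs.

Our starting point is that an *additive* error of order $\epsilon/N$ is enough. Hadamard's inequality gives this accuracy for every kernel once its entries are rounded to $O(\log(N/\epsilon))$ bits. We can therefore take all rounded kernels as candidates, before seeing any data. A union bound over them costs a factor $O(n^2\log(N/\epsilon))$, which is exactly the factor in [7].

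This paper contains the following:

- **A simpler proof of the main theorem of [7].** The entire proof consists of Section 5 and the short Appendices A and B. It uses only basic linear algebra and the inequalities of Hadamard, Cauchy–Schwarz, Chebyshev and Hoeffding.
- **A shorter proof of the lower bound.** We use a hard family in which every member is normalized and far from log-submodular.
- **The optimal rate.** A supplementary argument, on which the first two proofs do not depend, gives $O(\sqrt N/\epsilon^2)$ samples.

## 2 Related work

**Testing DPPs.** The closest work is [7], whose proof is the only earlier one we know of. We keep its outer scheme, which runs an amplified identity test against each candidate. We also keep its idea for the lower bound, that a perturbed uniform distribution violates log-submodularity on many quadruples of sets.

**Distribution testing.** The identity test used in [7] is the $\chi^2$-tolerant test of Acharya, Daskalakis and Kamath [1], who combined it with learning to test classes of distributions. Our Lemma 2 is a variant of that test and of the $\ell_2$-tolerant test of Daskalakis, Kamath and Wright [4]. We prove it in full, but its ingredients are known. The weights $p+1/N$ correspond to the flattening of Diakonikolas and Kane [6] and to Goldreich's mixing with the uniform distribution [9]. Statistics built from split samples appear, for example, in [11]. The second-moment computation in our lower bound is Paninski's [13].

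**Learning DPPs.** Urschel et al. [14] recover the kernel from moments when its nonzero entries are bounded away from zero. Baraud [2] estimates the distribution in Hellinger distance by discretizing the parameter space, so data-independent nets of DPPs already occur there. His recent work [3] obtains Hellinger bounds by a Bayes-like method. Our supplementary tester uses a median-of-means tournament, due to Lugosi and Mendelson [12], and analyzes it through VC dimension, in the spirit of Depersin [5].

## 3 Notation and definitions

All distributions are over the subsets of $[n]$, and $N=2^n$. Logarithms are natural, and $0<\epsilon\le1$. As in [7], we write $\ell_1(q,p)=\frac12\sum_J|q(J)-p(J)|$. For a positive function $w$ on subsets, let
$$\langle f,g\rangle_w=\sum_J\frac{f(J)g(J)}{w(J)},\qquad \|f\|_w^2=\langle f,f\rangle_w .$$
By Cauchy–Schwarz,
$$\|q-p\|_w^2\ \ge\ \frac{4\,\ell_1(q,p)^2}{\sum_J w(J)}. \tag{1}$$

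**Determinantal point processes.** A *kernel* is a real symmetric $n\times n$ matrix $K$ with $0\preceq K\preceq I$. Its DPP $p_K$ is the law of the random set $X$ with $\Pr[S\subseteq X]=\det K_S$ for all $S$, where $K_S$ is the principal submatrix on $S$. Let $I_{\bar J}$ be the diagonal indicator matrix of $\bar J=[n]\setminus J$. Inclusion–exclusion gives the standard formula
$$p_K(J)=\sum_{A\subseteq\bar J}(-1)^{|A|}\det K_{J\cup A}=(-1)^{|\bar J|}\det(K-I_{\bar J}). \tag{2}$$
The uniform distribution is $p_{I/2}$. A distribution $f$ is *log-submodular* if $f(A\cap B)f(A\cup B)\le f(A)f(B)$ for all $A,B$. DPPs have this property [10].

**Distribution testing.** A distribution $q$ is *$\epsilon$-far* from a class $\mathcal P$ if $\ell_1(q,p)\ge\epsilon$ for all $p\in\mathcal P$. An *$\epsilon$-tester* for $\mathcal P$ receives independent samples from $q$. With probability at least $0.99$, it must accept when $q\in\mathcal P$ and reject when $q$ is $\epsilon$-far from $\mathcal P$.

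## 4 Main results

**Upper bound.** The following is the main theorem of [7], with the same generality and the same bound.

**Theorem 1 (Upper bound).** *The class of all DPPs on $[n]$ has an $\epsilon$-tester that uses $O(C_{N,\epsilon}\sqrt N/\epsilon^2)$ samples, where*
$$C_{N,\epsilon}=\log^2(N)\,\bigl(\log N+\log(1/\epsilon)\bigr).$$

**Lower bound.** The next statement implies Theorems 2 and 4 of [7], which assume $n\ge22$ and $\epsilon\le0.0005$.

**Theorem 2 (Lower bound).** *Let $n\ge3$ and $\epsilon\le1/8$. Suppose an algorithm with $m$ samples accepts the uniform distribution, and rejects each distribution that is $\epsilon$-far from the log-submodular ones, with probability at least $0.99$. Then $m\ge\sqrt N/(128\epsilon^2)$.*

In particular, the bound applies to testing DPPs, or any other class of log-submodular distributions that contains the uniform one. Section 7 closes the gap between the two theorems.

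## 5 An Algorithm for Testing DPPs

The tester needs a list of candidates and a way to compare $q$ with one candidate.

**The candidates.** Put $\eta=\epsilon/(4n^2N)$, and let $\mathcal M$ be the set of DPPs $p_K$ for which all entries of the kernel $K$ are integer multiples of $\eta$. The entries of a kernel lie in $[-1,1]$, so
$$\log|\mathcal M|\le n^2\log(3/\eta)=O(C_{N,\epsilon}). \tag{3}$$

**Lemma 1.** *For every DPP $q$ there is a $p\in\mathcal M$ with $|q(J)-p(J)|\le\epsilon/(2N)$ for all $J$.*

The proof is in Appendix A.

**Testing one candidate.** We estimate the squared weighted distance from $q$ to a candidate by an inner product between two independent batches.

**Lemma 2.** *Let $p,q$ be distributions, and let $w\ge p+1/N$ pointwise. Let $\hat q,\hat q'$ be the empirical distributions of two independent batches of $k\ge100\sqrt N/\epsilon^2$ samples from $q$. Put*
$$D=\|q-p\|_w^2,\qquad Z=\langle\hat q-p,\ \hat q'-p\rangle_w .$$
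*If $D\le\epsilon^2/2$, then $\Pr[Z<\epsilon^2]\ge3/4$. If $D\ge2\epsilon^2$, then $\Pr[Z<\epsilon^2]\le1/4$.*

The proof is in Appendix B.

> **Algorithm 1: Grid-Tester**
>
> 1. Set $k=\lceil100\sqrt N/\epsilon^2\rceil$ and $t=\lceil8\log(100|\mathcal M|)\rceil$.
> 2. Draw $t$ pairs of batches, with $k$ samples in each batch.
> 3. For each $p\in\mathcal M$, compute $Z$ on every pair, using $w=p+1/N$. Say that $p$ *passes* if $Z<\epsilon^2$ on more than half of the pairs.
> 4. Accept if some candidate passes. Otherwise reject.

### 5.1 Correctness of the Algorithm

*Proof of Theorem 1.* The algorithm draws $2kt$ samples, which is $O(C_{N,\epsilon}\sqrt N/\epsilon^2)$ by (3). Consider a fixed candidate that falls under either case of Lemma 2. The $t$ pairs vote independently, and each is wrong with probability at most $1/4$. By Hoeffding's inequality, the probability that at least half are wrong is at most $e^{-t/8}\le1/(100|\mathcal M|)$.

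If $q$ is a DPP, take $p$ from Lemma 1. Since $w\ge1/N$, we have
$$D\le N\cdot N\cdot\Bigl(\frac{\epsilon}{2N}\Bigr)^2=\frac{\epsilon^2}{4},$$
so $p$ passes with probability at least $0.99$.

If $q$ is $\epsilon$-far from all DPPs, it is $\epsilon$-far from every candidate. Since $\sum_Jw(J)=2$, inequality (1) gives $D\ge2\epsilon^2$ for each of them. By a union bound, the probability that any candidate passes is at most $0.01$. ∎

## 6 Lower bound

Split the domain into $N/8$ blocks of eight sets, according to the value of $B=J\setminus\{1,2,3\}$. Put $\theta=8\epsilon\le1$. Given a sign $r_B\in\{\pm1\}$ for each block, define
$$h_r(J)=\frac{1+\theta\,(-1)^{|J|}\,r_{J\setminus\{1,2,3\}}}{N}.$$
The perturbations cancel within each block, so $h_r$ is a distribution.

**Lemma 3.** *Every $h_r$ is $\epsilon$-far from all log-submodular distributions.*

The proof is in Appendix C.

*Proof of Theorem 2.* Let $r,r'$ be independent uniform sign vectors. Let $P=\mathbb E_r\,h_r^{\otimes m}$, and let $Q$ be the law of $m$ uniform samples. By Lemma 3, the algorithm's guarantee forces $\ell_1(P,Q)\ge0.98$. Cauchy–Schwarz then gives
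$$\sum_x \frac{P(x)^2}{Q(x)}\ge1+4(0.98)^2>e.$$
On the other hand, using $1+y\le e^y$ and $\cosh y\le e^{y^2/2}$,
$$\begin{aligned}
\sum_x\frac{P(x)^2}{Q(x)}&=\mathbb E\Bigl(N\sum_Jh_r(J)h_{r'}(J)\Bigr)^m=\mathbb E\Bigl(1+\frac{8\theta^2}{N}\sum_Br_Br'_B\Bigr)^m\\
&\le\cosh\Bigl(\frac{8m\theta^2}{N}\Bigr)^{N/8}\le\exp\Bigl(\frac{4m^2\theta^4}{N}\Bigr).
\end{aligned}$$
Hence $4m^2\theta^4\ge N$, that is, $m\ge\sqrt N/(128\epsilon^2)$. ∎

## 7 Discussion

The proof of Theorem 1 uses DPPs only through Lemma 1 and the count (3). Its logarithmic factors come from testing many candidates at once. With more of the determinantal structure and two standard facts about VC dimension, we can select a single candidate before testing.

**Theorem 3.** *Every nonempty class $\mathcal P$ of DPPs on $[n]$ has an $\epsilon$-tester that uses $O(\sqrt N/\epsilon^2)$ samples, with an absolute implied constant.*

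The proof is in Appendix D. Together with Theorem 2, it shows that testing DPPs takes $\Theta(\sqrt N/\epsilon^2)$ samples for $n\ge3$ and $\epsilon\le1/8$. To our knowledge this is new. Theorem 3 also implies the refined upper bound for $(\alpha,\zeta)$-normal DPPs in [7, Lemma 1].

All of these results concern sample complexity. Like the general tester of [7], Algorithm 1 searches a list of size $\exp(O(C_{N,\epsilon}))$, and we claim no bound on the running time in Theorem 3.

## References

1. J. Acharya, C. Daskalakis and G. Kamath. Optimal testing for properties of distributions. *NeurIPS*, 2015.
2. Y. Baraud. Estimation of the density of a determinantal process. arXiv:1201.6551, version of 2013.
3. Y. Baraud. Robust Bayes-like estimation of the distribution of a determinantal process. arXiv:2611.09426, 2026.
4. C. Daskalakis, G. Kamath and J. Wright. Which distribution distances are sublinearly testable? *SODA*, 2018.
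5. J. Depersin. Robust subgaussian estimation with VC-dimension. arXiv:2004.11734, 2020.
6. I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
7. K. Gatmiry, M. Aliakbarpour and S. Jegelka. Testing determinantal point processes. *NeurIPS*, 2020. Numbering follows arXiv:2008.03650.
8. P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18:131–148, 1995.
9. O. Goldreich. The uniform distribution is complete with respect to testing identity to a fixed distribution. *ECCC*, 2016.
10. A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Foundations and Trends in Machine Learning* 5, 2012.
11. J. Lam-Weil, A. Carpentier and B. K. Sriperumbudur. Local minimax rates for closeness testing of discrete distributions. arXiv:1902.01219, 2019.
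12. G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Annals of Statistics* 47, 2019.
13. L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory* 54, 2008.
14. J. Urschel, V.-E. Brunel, A. Moitra and P. Rigollet. Learning determinantal point processes with moments and cycles. *ICML*, 2017.
15. V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* 16, 1971.

## A Proof of the Rounding Guarantee

*Proof of Lemma 1.* Let $q=p_K$. The matrix $K+n\eta(I-2K)$ has spectrum in $[n\eta,1-n\eta]$ and is within $n\eta$ of $K$ in operator norm. Round its entries down to multiples of $\eta$. This preserves symmetry and moves the matrix by at most $n\eta$ in Frobenius norm, hence in operator norm. The result is therefore a kernel $K'$, with $p_{K'}\in\mathcal M$ and $\|K-K'\|_{\rm op}\le2n\eta$.

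Fix $J$. Both $K-I_{\bar J}$ and $K'-I_{\bar J}$ lie between $-I$ and $I$, so their columns have length at most $1$. Turn the first matrix into the second one column at a time. By multilinearity, each step changes the determinant by the determinant of a matrix with one column of length at most $2n\eta$ and all others of length at most $1$. By Hadamard's inequality, this change is at most $2n\eta$ in absolute value. Summing over the $n$ steps and using (2),
$$|p_K(J)-p_{K'}(J)|\le2n^2\eta=\frac{\epsilon}{2N}.\qquad∎$$

## B Analysis of the Test Statistic

*Proof of Lemma 2.* Write $g=q-p$, $U=\hat q-q$ and $U'=\hat q'-q$. Then
$$Z-D=\langle g,U\rangle_w+\langle g,U'\rangle_w+\langle U',U\rangle_w .$$
The three terms are centered and uncorrelated, because $U$ and $U'$ are centered and independent. For a fixed function $f$, the quantity $\langle f,U\rangle_w$ is the centered average of $f/w$ over $k$ samples, so
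$$\mathbb E\langle f,U\rangle_w^2\le\frac1k\sum_J\frac{q(J)f(J)^2}{w(J)^2}. \tag{4}$$

Let $s=\|q/w\|_2/k$, where $\|\cdot\|_2$ is the unweighted Euclidean norm. For $f=g$, the right side of (4) is at most $sD$, since $q/w\le ks$ pointwise. For the third term, condition on $U'$, take $f=U'$, and use $\mathbb E\,U'(J)^2\le q(J)/k$. This gives the bound $s^2$. Hence
$$\mathbb E(Z-D)^2\le2sD+s^2 .$$

Since $w\ge p$ and $w\ge1/N$,
$$\|q/w\|_2\le\|p/w\|_2+\|g/w\|_2\le\sqrt N+\sqrt{ND}.$$
Put $\tau=\max\{D,\epsilon^2\}$. As $\epsilon\le1$, we get $s\le(\epsilon^2+\epsilon^2\sqrt D)/100\le\tau/50$, and so $\mathbb E(Z-D)^2\le\tau^2/16$. By Chebyshev's inequality, $|Z-D|<\tau/2$ with probability at least $3/4$. On this event, $D\le\epsilon^2/2$ implies $Z<\epsilon^2$, and $D\ge2\epsilon^2$ implies $Z>D/2\ge\epsilon^2$. ∎

The proof of Theorem 1 is now complete.

## C Distance from Log-submodular Distributions

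*Proof of Lemma 3.* Fix a block $B$, and choose $S\in\{B,B\cup\{3\}\}$ with $(-1)^{|S|}r_B=1$. Then $h_r$ equals $(1+\theta)/N$ on $S$ and $S\cup\{1,2\}$, and it equals $(1-\theta)/N$ on $S\cup\{1\}$ and $S\cup\{2\}$. A log-submodular $f$ satisfies
$$f(S)\,f(S\cup\{1,2\})\le f(S\cup\{1\})\,f(S\cup\{2\}). \tag{5}$$
So $f(A)\le f(A')$ for some set $A$ of the first pair and some set $A'$ of the second. It follows that
$$|h_r(A)-f(A)|+|h_r(A')-f(A')|\ge h_r(A)-h_r(A')=\frac{2\theta}N .$$
Summing over the blocks gives $\ell_1(h_r,f)\ge\frac12\cdot\frac N8\cdot\frac{2\theta}N=\epsilon$. ∎

The proof uses only (5), which can be checked directly for $f=p_K$. It is trivial if $f(S)=0$. Otherwise let $G=(K-I_{\bar S})^{-1}$, a symmetric matrix. By (2), the left side of (5) is $f(S)^2\bigl((1+G_{11})(1+G_{22})-G_{12}^2\bigr)$, and the right side is $f(S)^2(1+G_{11})(1+G_{22})$.

## D Removing the Logarithmic Factors

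This appendix proves Theorem 3 and is not needed for Theorems 1 and 2. We first find weights $v$ with $q\le Rv$, where $R=2\cdot1.4^n$. We then learn $q$ in the norm $\|\cdot\|_v$ and test the result. Since $1.4<\sqrt2$, the learning step can afford any factor polynomial in $n$.

For a distribution $q$, let $Tq$ be the law of a sample from $q$ after the membership of each item is flipped independently with probability $1/4$:
$$Tq(J)=\sum_Xq(X)\,(3/4)^{n-|J\triangle X|}(1/4)^{|J\triangle X|}.$$

**Lemma 4.** *Let $\hat q$ be the empirical distribution of $m_0=\lceil8\cdot1.4^n\log(1000N)\rceil$ samples from a DPP $q$, and let $v=T\hat q+1/N$. With probability at least $0.999$, we have $q\le Rv$ pointwise.*

*Proof.* Let $q=p_K$. Under $Tq$, the probability of containing $S$ is
$$\mathbb E_{X\sim q}\prod_{i\in S}\bigl(\tfrac14+\tfrac12\mathbf 1_{i\in X}\bigr)=\sum_{A\subseteq S}4^{-|S\setminus A|}\,2^{-|A|}\det K_A=\det\bigl(\tfrac14I+\tfrac12K\bigr)_S .$$
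Thus $Tq$ is the DPP with kernel $I/4+K/2$. In other words, $T$ halves the matrix $2K-I$.

Sets with $Nq(J)\le1.4^n$ satisfy the claim because $v\ge1/N$. Fix any other set $J$. Let $\lambda_1,\dots,\lambda_n\in\mathbb C$ be the eigenvalues of $(I-2I_{\bar J})(2K-I)$. This matrix has norm at most $1$, so $|\lambda_i|\le1$. Since $2(K-I_{\bar J})=(I-2I_{\bar J})+(2K-I)$ and $I-2I_{\bar J}$ is a diagonal sign matrix, (2) gives
$$Nq(J)=\prod_i|1+\lambda_i|,\qquad N\,Tq(J)=\prod_i|1+\lambda_i/2| .$$
For $|\lambda|\le1$, expanding the squares shows that $|1+\lambda/2|^2\ge\frac14+\frac12|1+\lambda|^2$. Apply Jensen's inequality to the convex function $y\mapsto\log(\frac14+\frac12e^y)$ at the points $\log|1+\lambda_i|^2$. This yields
$$\bigl(N\,Tq(J)\bigr)^{2/n}\ge\tfrac14+\tfrac12\bigl(Nq(J)\bigr)^{2/n}>1.23>1.1^2,$$
so $Tq(J)\ge0.55^n$.

Now $T\hat q(J)$ is an average of $m_0$ independent variables in $[0,0.75^n]$ with mean $Tq(J)$. Since $0.55/0.75>1/1.4$, the multiplicative Chernoff bound gives
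$$\Pr\bigl[T\hat q(J)\le\tfrac12Tq(J)\bigr]\le\exp\Bigl(-\frac{m_0}{8\cdot1.4^n}\Bigr)\le\frac1{1000N}.$$
Outside this event, $q(J)\le(4/3)^n\,Tq(J)\le2(4/3)^n\,T\hat q(J)\le Rv(J)$. A union bound over $J$ finishes the proof. ∎

The learning step uses two published results.

- **(F1)** [8, Theorem 2.2]. Let $F(a,x)$ be a real polynomial of degree at most $b$, where $b\ge1$ and $a\in\mathbb R^\ell$. The sets $\{x:F(a,x)\le0\}$, indexed by $a$, form a class of VC dimension $O(\ell\log(2b))$.
- **(F2)** [15]. Take a class of sets of VC dimension at most $d$, where $d\ge1$, and a finitely supported distribution. Then $O(d)$ independent draws suffice to ensure, with probability at least $0.999$, that every set in the class has empirical frequency within $1/8$ of its probability.

**Lemma 5.** *Given a positive function $v$ and $O(Rn^2\log(2n)/\epsilon^2)$ samples from $q$, one can choose $\hat p\in\mathcal P$ with the following guarantee. If $q\in\mathcal P$ and $q\le Rv$, then $\|q-\hat p\|_v\le\epsilon/4$ with probability at least $0.999$.*

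*Proof.* Draw $t_1$ batches of $k_1=\lceil256R/\epsilon^2\rceil$ samples, with empirical distributions $\hat q_1,\dots,\hat q_{t_1}$. Say that $p$ *beats* $p'$ if $\|\hat q_j-p\|_v<\|\hat q_j-p'\|_v$ for more than half of the indices $j$. Call $p\in\mathcal P$ a *winner* if it beats every $p'\in\mathcal P$ with $\|p-p'\|_v>\epsilon/4$. Output a winner if there is one, and any member of $\mathcal P$ otherwise. Two distributions cannot beat each other, so any two winners are within $\epsilon/4$. It therefore suffices to show that $q$ is a winner.

For a kernel $K$, let
$$H_K=\{x\in\mathbb R^N:\|x-p_K\|_v^2-\|x-q\|_v^2\le0\}.$$
Suppose $g=p_K-q$ satisfies $\|g\|_v>\epsilon/4$. Inequality (4) holds for any positive weights and any batch size. Together with $q\le Rv$ and Chebyshev's inequality, it gives
$$\Pr[\hat q_j\in H_K]=\Pr\bigl[2\langle g,\hat q_j-q\rangle_v\ge\|g\|_v^2\bigr]\le\frac{4R}{k_1\|g\|_v^2}\le\frac14 .$$

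By (2), $H_K$ is defined by a polynomial of degree at most $2n$ in $x$ and the entries of $K$. By (F1), these sets form a class of VC dimension $O(n^2\log(2n))$. By (F2), we can take $t_1=O(n^2\log(2n))$ so that, with probability at least $0.999$, every $H_K$ with $\|p_K-q\|_v>\epsilon/4$ contains at most a $3/8$ fraction of the $\hat q_j$. On this event $q$ is a winner. ∎

*Proof of Theorem 3.* Use fresh samples in each of three steps.

1. Compute $v$ as in Lemma 4.
2. Choose $\hat p$ as in Lemma 5.
3. Run the test of Lemma 2 independently $57$ times, with $p=\hat p$, $w=\hat p+v$, and $\epsilon/2$ in place of $\epsilon$. Accept if $Z<(\epsilon/2)^2$ in a majority of the runs.

Whatever $q$ is, we have $\hat p\in\mathcal P$, $w\ge\hat p+1/N$ and $\sum_Jw(J)=3$. If $q\in\mathcal P$, then with probability at least $0.998$,
$$D\le\|q-\hat p\|_v^2\le\epsilon^2/16\le\tfrac12(\epsilon/2)^2 .$$
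If $q$ is $\epsilon$-far from $\mathcal P$, then (1) gives $D\ge4\epsilon^2/3\ge2(\epsilon/2)^2$. Given either bound on $D$, the majority is wrong with probability at most $e^{-57/8}<0.001$. The total error probability is thus below $0.01$, and the number of samples is
$$O\Bigl(\frac{1.4^n\,n^2\log(2n)+\sqrt N}{\epsilon^2}\Bigr)=O\Bigl(\frac{\sqrt N}{\epsilon^2}\Bigr).\qquad∎$$
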